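\documentclass[onecolumn,amsmath,amssymb,aps,notitlepage]{revtex4-2}
\usepackage{amsthm}
\usepackage[most]{tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bp}{\boldsymbol{\pi}}
\newcommand{\Ae}{\mathcal{A}_{\mathrm{edge}}}
\newcommand{\Ac}{\mathcal{A}_{\mathrm{cyc}}}

\begin{document}

\title{Exponential thermodynamic cost of steady-state parity classification\\
in Markov networks without promiscuous inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two resources help a biochemical network to classify its inputs:
non-equilibrium driving, and input promiscuity, the number of transitions
on which one input acts. We determine exactly how these resources trade
off for the parity task. Consider a finite Markov jump process, of any
size and topology, whose steady state reports the parity of $D$ binary
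inputs with log-odds at least $\gamma$ on every pattern. If each input
changes the barrier of one transition of its own, then some transition
must carry a thermodynamic affinity larger than $2^D\gamma$, in units of
$k_BT$. An explicit network approaches this value in the limit of strong
inputs and separated time scales. The largest cycle affinity obeys the
same law within a factor of two. If each input may change two barriers,
any affinity above $\gamma$ suffices for every $D$. If the inputs are
instead forces on single transitions, no amount of driving can compute
even exclusive-or. The proof shows that the currents through the input
transitions must themselves compute a nested sequence of partial
parities. It also shows that, with one barrier per input, detecting that
exactly one of $D$ catalysts is present requires affinity
$2D\gamma+O(\ln D)$.
\end{abstract}

\maketitle

\section{Introduction}

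Proteins and reaction pathways combine several chemical signals into one
response, and in this sense they compute \cite{bray}. Kinetic
proofreading established that free energy can buy accuracy in such a
decision \cite{hopfield}. Much less is known about how the required free
energy depends on the logical complexity of the decision.

Floyd, Dinner, Murugan, and Vaikuntanathan gave this question a concrete
setting by treating the steady state of a Markov jump process as a
classifier \cite{floyd}. They identified two ingredients of expressivity.
The first is the input promiscuity $M$, the number of edges affected by
each input. For $M=1$ the output is monotonic in each input separately,
and larger $M$ removes this restriction \cite{floyd,feedback}. The second
is non-equilibrium driving, without which inputs that change only kinetic
barriers have no effect. Their analysis leaves open whether one
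ingredient can replace the other, and at what price.

Existing thermodynamic bounds do not settle this. Response bounds limit
the effect of changing one barrier \cite{owen,aslyamov24,bao}, the range
of occupancy ratios \cite{liang}, or the sharpness of a response
\cite{size}. Applied to one input at a time, the single-barrier bound
demands a driving force that does not grow with the number of inputs.
Recent work bounds the error of stochastic computations
\cite{hasegawa,chen} and the number of tasks that one device can be tuned
to perform \cite{aslyamov26}. To our knowledge, no explicit
classification task has been shown to require exponentially large driving
in a class of networks of unrestricted size.

Here we prove such a result for parity, the classic test case for
perceptrons \cite{minsky}, and we find the exact constant. When the
inputs act on barriers, driving can replace promiscuity, but each input
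that is confined to a single edge doubles the required affinity. When
two inputs act as forces on single edges, the task is impossible. The
exponential cost comes from a hierarchy among the currents through the
input edges, which every successful network must contain.

\section{Limit on exclusive-or with force inputs}

We use the model of Ref.~\cite{floyd}. A network is a finite connected
graph, with parallel edges allowed, in which every edge has a positive
rate in both directions. The rate from node $j$ to node $i$ along an edge
can be written $e^{E_j-B_{ij}+F_{ij}/2}$, with a symmetric barrier
$B_{ij}$ and an antisymmetric force $F_{ij}$. There are $D$ binary inputs
$x=(x_1,\dots,x_D)$. Input $a$ sets the rates on its own set of edges,
and these sets are disjoint. The rate matrix $\mathbf W(x)$ has a unique
positive steady state $\bp(x)$. We place no restriction on the number of
nodes, the topology, or the rates of the remaining edges.

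An input is \emph{non-promiscuous} if it acts on one edge. A
\emph{barrier input} changes only $B_{ij}$ on its edges, as a catalyst
does. A \emph{force input} changes only $F_{ij}$.

The output is read from two disjoint, nonempty sets of nodes $O_+$ and
$O_-$ through the log-odds
\begin{equation}
\phi(x)=\ln\frac{\sum_{i\in O_+}\pi_i(x)}{\sum_{i\in O_-}\pi_i(x)} .
\end{equation}
The network solves a task $\chi(x)\in\{\pm1\}$ with \emph{margin}
$\gamma>0$ if $\chi(x)\phi(x)\geq\gamma$ for all $x$. If the correct
output set always has probability at least $1-\delta>1/2$, the margin is
at least $\ln[(1-\delta)/\delta]$. Parity is the task
$\chi(x)=\pm(-1)^{x_1+\dots+x_D}$, which for $D=2$ is exclusive-or.

We measure driving by affinities, in units of $k_BT$
\cite{schnakenberg}. An edge with rate $k^+$ from $u$ to $v$ and rate
$k^-$ from $v$ to $u$ has steady-state affinity
$\ln(k^+\pi_u/k^-\pi_v)$, the entropy produced by one forward jump. The
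affinity of a cycle is the sum of $\ln(k^+/k^-)$ around it, the free
energy consumed in one turn. Let $\Ae$ and $\Ac$ be the largest
magnitudes of these quantities over all input patterns and all edges or
simple cycles. They satisfy (see the Methods)
\begin{equation}
\Ae\leq\Ac . \label{eq:edgecycle}
\end{equation}

\begin{tcolorbox}[breakable,colback=white,
title=Box 1: Three properties of single-edge inputs]
Fix the values of all promiscuous inputs. Let the non-promiscuous input
$a$ act on an edge with ends $u_a$ and $v_a$. Switching $x_a$ from $0$ to
$1$ adds $\delta_a^+$ to the rate $u_a\to v_a$ and $\delta_a^-$ to the
rate $v_a\to u_a$. We interpolate the rates linearly, so that they are
defined and positive for $x_a\in[0,1]$. For every vector $\mathbf p$,
\begin{equation}
\mathbf W(x)\mathbf p=\mathbf W(0)\mathbf p
+\sum_a x_a\,d_a(\mathbf p)\,\boldsymbol{\alpha}_a,
\qquad
d_a(\mathbf p)=\delta_a^+p_{u_a}-\delta_a^-p_{v_a},
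\label{eq:rankone}
\end{equation}
where $\boldsymbol{\alpha}_a$ has entry $+1$ at $v_a$, entry $-1$ at
$u_a$, and zeros elsewhere. We call $d_a(x)\equiv d_a(\bp(x))$ the
\emph{bias} of input $a$.

\medskip
If $\delta_a^+\delta_a^-\leq0$, the bias never changes sign, and we call
the input \emph{force-like}. This covers force inputs and inputs that
change a single rate. Otherwise we call the input a \emph{gate}.
Exchanging the names $0$ and $1$ if necessary, a gate has
$\delta_a^\pm>0$, and we define
\begin{equation}
\ell_a(x)=\ln\frac{\delta_a^+\pi_{u_a}(x)}{\delta_a^-\pi_{v_a}(x)},
\qquad L_a(x)=|\ell_a(x)| .
\end{equation}
The signs of $\ell_a$ and $d_a$ agree. A barrier input is a gate, and for
it $\ell_a$ is the affinity of its edge. For a force-like input we set
$L_a=\infty$.

\medskip
\textbf{P1 (fixed sign).} The sign of $d_a(x)$ does not depend on $x_a$.
If $d_a(x)=0$, changing $x_a$ leaves $\bp$ unchanged.

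\medskip
\textbf{P2 (mixing).} Suppose that $d_a(x)d_a(y)>0$ for every $a$ with
$x_a\neq y_a$. For $\lambda\in[0,1]$, the mixture
$(1-\lambda)\bp(x)+\lambda\bp(y)$ is then the steady state at an input
$t(\lambda)$. Each coordinate with $x_a\neq y_a$ moves continuously and
strictly monotonically from $x_a$ to $y_a$, and the others stay fixed.

\medskip
\textbf{P3 (no amplification).} Let $a$ be a gate with $d_a(x)\neq0$.
Increasing $x_a$ alone changes $\phi$, and every $\ln(\pi_i/\pi_j)$, by
less than $L_a(x)$ in magnitude.
\end{tcolorbox}

Box 1 lists the properties of steady states that we need. They have
familiar antecedents. Property P1 belongs to the theory of single-edge
response \cite{aslyamov24,feedback}. Property P2 adapts the convexity of
occupation measures in Markov decision processes \cite{derman}. Property
P3 is a finite form of the barrier response bound \cite{owen,bao}. All
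three are proved in the Supplementary Material, which also contains the
proofs of the theorems below.

Monotonicity in each input does not by itself rule out exclusive-or,
because the direction of the response to one input may depend on the
other. Property P2 gives a stronger limit.

\begin{theorem}\label{thm:xor}
Let two inputs be non-promiscuous and force-like, and fix all others.
Then the four values of the log-odds cannot satisfy
$\min(\phi_{00},\phi_{11})>\max(\phi_{01},\phi_{10})$, or the same
inequality with the two diagonals exchanged. In particular, no network
with two such inputs solves parity, however strongly it is driven.
\end{theorem}

Mixtures of $\bp_{00}$ and $\bp_{11}$ are the steady states along a curve
joining two opposite corners of the input square. Mixtures of $\bp_{01}$
and $\bp_{10}$ give a curve joining the other two corners. Where the
curves cross, the output would have to be both high and low. A network
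can avoid this contradiction only if one input reverses the bias of the
other. For barrier inputs, this means reversing a current.

\section{Each non-promiscuous input doubles the required driving}

Current reversals do make parity possible. Our main result gives their
cost.

\begin{theorem}\label{thm:lower}
Suppose that a network solves parity with margin $\gamma$, and that
$n\geq1$ of its inputs are non-promiscuous. The remaining inputs may act
on any number of edges in any way.
\begin{enumerate}
\item[(a)] If the $n$ inputs are barrier inputs, then
\begin{equation}
\Ac\geq\Ae>2^n\gamma . \label{eq:main}
\end{equation}
For each setting of the remaining inputs, the $n$ inputs can be numbered,
and their edges oriented, so that the steady-state current through edge
$a$ has sign $(-1)^{x_{a+1}+\dots+x_n}$ for every pattern.
\item[(b)] If $n\geq2$ and each of the $n$ inputs changes the two rates
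of its edge in an arbitrary way, then $\Ac\geq\Ae>2^{n-1}\gamma$.
\end{enumerate}
\end{theorem}

The argument has three steps. First, every pair of inputs faces an
exclusive-or problem, so in every pair one input reverses the current of
the other. If $b$ reverses $a$, it must carry $\ell_a$ across zero. By P3,
the affinity on edge $b$ then exceeds the sum of the magnitudes on edge
$a$ before and after the reversal.

Second, the ranking of the inputs by who reverses whom is the same for
all patterns. This is the main step, since it prevents a network from
saving free energy by letting inputs take turns at the top of the
ranking. To prove it, we stop one input partway, at a value where the
current of a second input vanishes. The second input then has no effect,
so two different networks share one steady state. Applying P3 in both
networks gives contradictory inequalities if the ranking changes.

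Third, the lowest input must change $\phi$ by at least $2\gamma$, so its
affinity exceeds $2\gamma$. The next input must swing that affinity from
above $2\gamma$ to below $-2\gamma$, so it needs more than $4\gamma$. The
requirement doubles in this way at each rank.

The bound is restrictive on biological scales. An accuracy of $90\%$ on
every pattern means $\gamma=\ln9\approx2.2$, and ATP hydrolysis supplies
about $20\,k_BT$. If no cycle consumes more than this, at most three
barrier inputs of a parity classifier can be non-promiscuous. Ten such
inputs require more than $2200\,k_BT$.

\section{Lowering the driving by increasing input promiscuity}

Both constants in Theorem~\ref{thm:lower} are optimal, and a second edge
per input removes the dependence on $D$.

\begin{theorem}\label{thm:upper}
Let $0\leq n\leq D$ and $\Gamma>2^n\gamma$. There is a network with at
most $2D+2$ nodes and only barrier inputs, in which $n$ inputs act on one
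edge and the others on two, that solves parity with margin $\gamma$ and
has
\begin{equation}
\Ae<\Gamma,\qquad \Ac<2\Gamma .
\end{equation}
For $n=0$ it also has $\Ac<\Gamma$. If $n\geq1$ and one of the $n$ inputs
is allowed to be a force input, the displayed bounds can be met for every
$\Gamma>2^{n-1}\gamma$.
\end{theorem}

The network is a cascade of pairs of nodes, each of which stores a
partial parity in the sign of its log-ratio of occupancies. With two
edges, an input can choose between copying the previous pair and swapping
it. This is the usual two-way switch of relay circuits \cite{shannon},
and it loses no signal. With one edge we use a circuit like a Wheatstone
bridge. One new node sits at the geometric mean of the previous pair, and
the input chooses which member of that pair the other new node copies.
The input again controls the sign of the log-ratio, but the magnitude is
halved.

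Thus the infimum of $\Ae$ for $n\geq1$ non-promiscuous barrier inputs is
exactly $2^n\gamma$, and the infimum of $\Ac$ lies between $2^n\gamma$
and $2^{n+1}\gamma$. Equivalently, with barrier inputs and a budget
$\Ae\leq\Gamma$, where $\Gamma>\gamma$, the smallest total number of
input edges that solves parity with margin $\gamma$ is
\begin{equation}
2D-\max\{\,n\leq D:\ 2^n\gamma<\Gamma\,\}.
\end{equation}
Each doubling of the driving saves one edge, until every input is
non-promiscuous.

\section{Sparse inputs and average accuracy also require driving}

A cell may never encounter all $2^D$ patterns. The same hierarchy
constrains tasks in which only a few catalysts are present at once.

\begin{theorem}\label{thm:sparse}
Let all $D\geq2$ inputs be non-promiscuous barrier inputs, with $x_a=1$
lowering the barrier. If the network solves parity with margin $\gamma$
on the patterns having at most $r$ ones, where $1\leq r\leq D$, then
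\begin{equation}
\Ae>2\gamma\sum_{j=0}^{r-1}\binom{D-1}{j}. \label{eq:sparse}
\end{equation}
In particular, deciding with margin $\gamma$ whether exactly one input is
on requires $\Ae>2D\gamma$. This last task can be solved, on all $2^D$
patterns, with $\Ac=2D\gamma+1+\ln D$.
\end{theorem}

One can also score a classifier by its average accuracy, as in
Ref.~\cite{floyd}. Suppose that $n\geq1$ inputs are non-promiscuous
barrier inputs. Suppose too that the probability of the correct parity
output, averaged over uniformly random patterns, is at least $1-\delta$,
with $0<\delta\leq1/8$. Take the largest $k\leq n$ with
$2^k\delta\leq1/4$, and partition the patterns into subcubes along $k$ of
these inputs. On some subcube the errors sum to at most $1/4$, so the
margin there is at least $\ln3>1$. Theorem~\ref{thm:lower} gives
\begin{equation}
\Ae>\min\{2^n,\ 1/(8\delta)\}.
\end{equation}
For large $n$, the affinity must therefore grow at least as fast as
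$1/\delta$. With two edges per input, $\ln(1/\delta)$ suffices.

\section{Storing more classes requires more input edges}

For multi-class problems, driving cannot replace promiscuity at all.
Reference~\cite{floyd} argued by counting degrees of freedom that four
classes cannot be separated when $M=1$ and $D=2$. The general limit is a
short consequence of the mutual linearity of steady states
\cite{harunari,dalcengio,bebon}, and we record it for comparison.

\begin{proposition}\label{prop:classes}
Let each of $D$ inputs, now allowed to be real numbers, act on $M$ edges.
Suppose that each of $K$ disjoint sets of nodes has probability above
$1/2$ for some input. Then $K\leq MD+1$. An equilibrium network with
force inputs attains $K=MD+1$, with these probabilities arbitrarily close
to one.
\end{proposition}

\section{Discussion}

Promiscuity and driving are exchanged at very different rates in
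different tasks. No driving increases the number of classes beyond
$MD+1$, or lets two single-edge force inputs compute exclusive-or. With
single-edge barrier inputs, recognizing exactly one signal has a cost
linear in $D$, and parity has an exponential cost. None of these limits
can be avoided by adding states or pathways.

The way an input couples to its edge also matters. Force inputs and
barrier inputs both give monotonic responses \cite{feedback}, yet only
barrier inputs can compute parity at $M=1$. The effect of a catalyst
depends on the direction in which its reaction is running, and other
inputs can change that direction. This gives a testable prediction.
Whenever two catalysts that each act on one transition produce an
exclusive-or response, one of them must reverse the net flux catalyzed by
the other.

The sign pattern in Theorem~\ref{thm:lower}(a) is that of the Klee--Minty
cube in linear programming \cite{klee}. A related acyclicity property is
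known for cube orientations that arise from symmetric positive definite
matrices \cite{gao}. Response matrices far from equilibrium need not be
symmetric, and our argument relies on P3 instead.

These results have several restrictions. They concern steady states, and
they bound affinities, not rates of entropy production. Promiscuity is
counted in edges of the state graph, so a reaction that can occur in many
configurations of a many-molecule system counts as many edges. The
constructions use strong inputs and widely separated time scales. We have
not determined the exact constant for $\Ac$, or whether
Equation~\ref{eq:sparse} is tight for $2<r<D$. It would also be
interesting to know whether each larger $M$ has its own tasks that are
possible only at exponential cost.

\section{Methods}

\subsection{Measures of driving}

Steady-state currents are conserved at every node. An edge with nonzero
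current therefore lies on a simple cycle along which all currents are
positive. The edge affinities on that cycle are positive, and they sum to
the cycle affinity because the occupancies cancel. This proves
Equation~\ref{eq:edgecycle}.

Reference~\cite{floyd} limits driving by a ceiling $F_{\max}$ on each
$|F_{ij}|$. A simple cycle in a network with $N_{\mathrm n}$ nodes has at
most $N_{\mathrm n}$ edges, so $\Ac\leq N_{\mathrm n}F_{\max}$. At fixed
$F_{\max}$ and $\gamma$, Equation~\ref{eq:main} thus requires a number of
states exponential in $n$.

\subsection{Output weights}

Dividing all rates out of a node by $\kappa$ multiplies its unnormalized
steady-state weight by $\kappa$ and leaves the other weights unchanged.
No edge or cycle affinity changes, and barrier and force inputs keep
their type. We may therefore give the output nodes any positive weights.
By giving them a large common weight, we can make their total probability
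arbitrarily close to one without changing $\phi$. A margin $\gamma$ then
yields any accuracy below $1/(1+e^{-\gamma})$.

\clearpage
\begin{center}
\textbf{\LARGE Supplementary Material}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

We write $e_a$ for the $a$th unit vector in input space and $|z|$ for the
number of ones in a binary pattern $z$.

\section{Derivation of the properties in Box 1}

\subsection{Fixed sign}

If $d_a(x)=0$, Equation~\ref{eq:rankone} shows that $\bp(x)$ remains
stationary for every value of $x_a$. By uniqueness of the steady state,
$\bp$ is constant and $d_a$ vanishes on that whole segment. Otherwise
$d_a$ vanishes nowhere on the segment, and by continuity its sign is
constant. This proves P1.

\subsection{Mixing}

Put $\mathbf p=(1-\lambda)\bp(x)+\lambda\bp(y)$. Set $t_a=x_a$ if
$x_a=y_a$, and otherwise set
\begin{equation}
t_a=\frac{(1-\lambda)x_ad_a(x)+\lambda y_ad_a(y)}
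{(1-\lambda)d_a(x)+\lambda d_a(y)} .
\end{equation}
Because $d_a(x)$ and $d_a(y)$ have the same sign, this is a weighted mean
of $x_a$ and $y_a$. The weight on $y_a$ increases continuously and
strictly from $0$ to $1$. For every $a$,
\[
t_a\,d_a(\mathbf p)=(1-\lambda)x_ad_a(x)+\lambda y_ad_a(y).
\]
Equation~\ref{eq:rankone} therefore gives
$\mathbf W(t)\mathbf p=(1-\lambda)\mathbf W(x)\bp(x)
+\lambda\mathbf W(y)\bp(y)=0$. This proves P2.

\subsection{No amplification}

Let $x'=x+se_a$ with $s>0$. Write $\mathbf W=\mathbf W(x)$,
$\bp=\bp(x)$, $\bp'=\bp(x')$, $u=u_a$, and $v=v_a$. Exchanging $u$ and
$v$ if necessary, we assume $d_a(x)>0$. Then $d_a(x')>0$ by P1. Put
$q_i=\pi_i'/\pi_i$. Since $\mathbf W\bp=0$, Equation~\ref{eq:rankone}
gives
\begin{equation}
\sum_{j\neq i}W_{ij}\pi_j\,(q_j-q_i)=(\mathbf W\bp')_i
=-s\,d_a(x')\,(\boldsymbol{\alpha}_a)_i . \label{eq:maxprinciple}
\end{equation}
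The right side vanishes for $i\notin\{u,v\}$. If $q$ attains its maximum
or minimum at such a node, it therefore has the same value at every
neighbor. The graph is connected, so both extrema are attained on
$\{u,v\}$. The right side is negative at $v$, so $q_v$ is not the
minimum. Hence $q_u\leq q_i\leq q_v$ for all $i$.

The probability of any nonempty set of nodes is thus multiplied by a
factor in $[q_u,q_v]$. The log-ratio of two such probabilities changes in
magnitude by at most
\begin{equation}
\ln(q_v/q_u)=\ell_a(x)-\ell_a(x')<\ell_a(x),
\end{equation}
where we used $\ell_a(x')>0$. This proves P3.

\section{A hierarchy of current reversals}

\subsection{Two inputs}

Let $z$ be a binary pattern with $z_a=z_b=0$, where $a\neq b$. The
\emph{face} $(a,b)$ at $z$ consists of $z$, $z+e_a$, $z+e_b$, and
$z+e_a+e_b$. We call it \emph{alternating} if both values of $\phi$ on
one diagonal exceed both values on the other. We say that $b$
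\emph{reverses} $a$ at $z$ if $d_a(z)\,d_a(z+e_b)<0$.

\begin{lemma}\label{lem:pair}
On an alternating face, neither $d_a$ nor $d_b$ vanishes at a corner, and
exactly one of the two inputs reverses the other. If $b$ reverses $a$,
then $a$ is a gate and
\begin{equation}
L_b(z)>L_a(z)+L_a(z+e_b). \label{eq:sumrule}
\end{equation}
\end{lemma}

\begin{proof}
The output changes along every side of the face, so the biases are
nonzero by P1.

Suppose that neither input reverses the other. By P1, each bias then has
one sign at all four corners, and P2 applies to both diagonals. The
mixtures of $\bp(z)$ and $\bp(z+e_a+e_b)$ are the steady states along the
graph of an increasing continuous bijection of $[0,1]$ in the
$(x_a,x_b)$ square. The mixtures of $\bp(z+e_a)$ and $\bp(z+e_b)$ are the
steady states along the graph of a decreasing one. These graphs
intersect, and the steady state at the intersection is a mixture of both
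kinds. The log-odds of a mixture lies between the log-odds of its two
components. This contradicts alternation.

If $b$ reverses $a$, then $d_a$ takes both signs, so $a$ is a gate.
Passing from $z$ to $z+e_b$ changes $\ell_a$, and hence
$\ln(\pi_{u_a}/\pi_{v_a})$, by $L_a(z)+L_a(z+e_b)$ in magnitude.
Equation~\ref{eq:sumrule} follows from P3 if $b$ is a gate, and from
$L_b=\infty$ otherwise. In particular $L_b(z)>L_a(z)$, so $a$ cannot also
reverse $b$.
\end{proof}

Lemma~\ref{lem:pair} shows that every alternating face involves a gate.
This proves Theorem~\ref{thm:xor}.

Suppose now that a set of inputs are all zero at $z$, and that every pair
of them spans an alternating face at $z$. We write $a\prec_z b$ when $b$
reverses $a$ at $z$. Any two of these inputs are comparable, and
$a\prec_z b$ implies $L_a(z)<L_b(z)$. The relation $\prec_z$ is therefore
a strict total order on the set.

\subsection{Three inputs}

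\begin{lemma}\label{lem:triple}
Let three inputs be zero at $z$, and suppose that all six faces of the
cube they span are alternating. Switching on any one of them preserves
the order of the other two.
\end{lemma}

\begin{proof}
Name the inputs so that $1\prec_z2\prec_z3$, and display only these three
coordinates, so that $z=(0,0,0)$. Orient the three edges to make all
three biases positive at $z$. The order at $z$ says that
\begin{equation}
\begin{aligned}
d_1(0,1,0)&<0, &\qquad d_1(0,0,1)&<0,\\
d_2(1,0,0)&>0, & d_2(0,0,1)&<0,\\
d_3(1,0,0)&>0, & d_3(0,1,0)&>0.
\end{aligned}
\label{eq:signs}
\end{equation}
Inputs $1$ and $2$ are gates. We claim that
\begin{equation}
d_3(1,1,0)>0. \label{eq:claim}
\end{equation}
This bias is nonzero by Lemma~\ref{lem:pair}. Suppose that it is
negative. Then input $3$ is also a gate.

The linear function $d_1$ is positive at $\bp(0,0,0)$ and negative at
$\bp(0,1,0)$. It therefore vanishes at a proper mixture $\mathbf p$ of
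these two states. By P1 and P2, $\mathbf p=\bp(0,\tau,0)$ for some
$0<\tau<1$. Because $d_1(\mathbf p)=0$, property P1 also gives
\begin{equation}
\mathbf p=\bp(0,\tau,0)=\bp(1,\tau,0). \label{eq:stall}
\end{equation}
Both $d_2$ and $d_3$ are positive at $\bp(0,0,0)$ and $\bp(0,1,0)$, so
they are positive at $\mathbf p$. Let $\ell_2^*>0$ and $\ell_3^*>0$ be
the values of $\ell_2$ and $\ell_3$ at $\mathbf p$. These quantities
depend only on the occupancies, so they are the same at both inputs in
Equation~\ref{eq:stall}.

Start from $(0,\tau,0)$ and raise $x_3$ to $1$. By P1 and
Equation~\ref{eq:signs}, $d_2(0,\tau,1)<0$. Thus $\ell_2$ falls by more
than $\ell_2^*$, and P3 for input $3$ gives
\[
\ell_2^*<\ell_3^* .
\]
Start instead from $(1,\tau,0)$ and raise $x_2$ to $1$. We have supposed
that $d_3(1,1,0)<0$. Thus $\ell_3$ falls by more than $\ell_3^*$, and P3
for input $2$ gives
\[
\ell_3^*<\ell_2^* .
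\]
This contradiction proves Equation~\ref{eq:claim}.

By Equations~\ref{eq:signs} and \ref{eq:claim}, input $2$ does not
reverse $3$ at $(1,0,0)$, and input $1$ does not reverse $3$ at
$(0,1,0)$. Lemma~\ref{lem:pair} then gives $2\prec3$ at $(1,0,0)$ and
$1\prec3$ at $(0,1,0)$. The second relation and $d_1(0,1,0)<0$ imply
$d_1(0,1,1)>0$. Since $d_1(0,0,1)<0$, input $2$ reverses $1$ at
$(0,0,1)$, so $1\prec2$ there.
\end{proof}

\subsection{Any number of inputs}

Define $N(k,m)=\sum_{j=0}^{m}\binom{k-1}{j}$. Then $N(1,m)=N(k,0)=1$, and
Pascal's rule gives
\begin{equation}
N(k,m)=N(k-1,m)+N(k-1,m-1)\qquad(k\geq2,\ m\geq1). \label{eq:pascal}
\end{equation}

\begin{lemma}\label{lem:all}
Consider $n$ non-promiscuous inputs, with all others fixed and with
$\delta_a^\pm>0$ for each gate. Let $1\leq r\leq n$, and suppose that the
network solves parity with margin $\gamma$ on all $z\in\{0,1\}^n$ with
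$|z|\leq r$. The inputs can be numbered so that the following hold.
\begin{enumerate}
\item[(i)] If $|z|\leq r-2$ and $z_a=z_b=0$ with $a\neq b$, then $b$
reverses $a$ at $z$ exactly when $a<b$.
\item[(ii)] If $|z|\leq r-1$ and $z_1=\dots=z_k=0$, then
$L_k(z)>2\gamma\,N(k,r-1-|z|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r=1$, statement (i) is empty and we use any numbering. For $r\geq2$,
every face at a pattern with $|z|\leq r-2$ is alternating. Number the
inputs according to their order at the zero pattern. We prove (i) by
induction on $|z|$. If $z\neq0$, write $z=z'+e_c$. The cube spanned by
$a$, $b$, and $c$ at $z'$ contains only patterns with at most
$|z|+2\leq r$ ones, so all its faces are alternating. By
Lemma~\ref{lem:triple}, $a$ and $b$ have the same order at $z$ as at
$z'$.

We prove (ii) by induction on $k$. Switching on input $k$ at $z$ changes
$\phi$ by at least $2\gamma$. Hence $L_k(z)>2\gamma$, by P1 and P3 for a
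gate and trivially for a force-like input. This settles the cases $k=1$
and $|z|=r-1$. In the remaining cases put $m=r-1-|z|\geq1$. By (i), input
$k$ reverses input $k-1$ at $z$. The induction hypothesis for $k-1$
applies to both $z$ and $z+e_k$. Equations~\ref{eq:sumrule} and
\ref{eq:pascal} give
\[
L_k(z)>L_{k-1}(z)+L_{k-1}(z+e_k)
>2\gamma\,[N(k-1,m)+N(k-1,m-1)]=2\gamma N(k,m). \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and Equation~\ref{eq:sparse}}

Fix the other $D-n$ inputs, and relabel the values of each gate so that
$\delta_a^\pm>0$. These operations change parity only by an overall sign.
We can therefore apply Lemma~\ref{lem:all} with $r=n$.

For barrier inputs, $L_n(0)$ is the magnitude of an edge affinity, and
\[
L_n(0)>2\gamma N(n,n-1)=2^n\gamma .
\]
Together with Equation~\ref{eq:edgecycle}, this proves
Equation~\ref{eq:main}. The current through edge $a$ has the sign of
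$d_a$. When $r=n$, Lemma~\ref{lem:all}(i) covers every face of the cube.
With P1, it shows that switching $x_b$ at any pattern changes the sign of
this current exactly when $b>a$. This gives the stated sign pattern and
proves part (a).

For part (b), input $n$ reverses input $n-1$ at the zero pattern. Thus
$n-1$ is a gate, and $\ell_{n-1}(0)$ and $\ell_{n-1}(e_n)$ have opposite
signs. We have $N(n-1,n-1)=N(n-1,n-2)=2^{n-2}$, so
Lemma~\ref{lem:all}(ii) shows that each has magnitude greater than
$2^{n-1}\gamma$. They therefore differ by more than $2^n\gamma$. The
rates of edge $n-1$ are the same at these two patterns, so its affinity
differs from $\ell_{n-1}$ by the same constant at both. Its two
affinities consequently differ by more than $2^n\gamma$, and one of them
has magnitude greater than $2^{n-1}\gamma$. This proves part (b).

Finally, Equation~\ref{eq:sparse} is Lemma~\ref{lem:all}(ii) with
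$k=n=D$ and $z=0$.

\section{Networks that approach the bounds}

\subsection{The parity cascade}

We prove Theorem~\ref{thm:upper}. Choose $g_0$ with
$2^n\gamma<g_0<\Gamma$. For $k=1,\dots,D$, put $g_k=g_{k-1}/2$ if input
$k$ is non-promiscuous, and $g_k=g_{k-1}$ otherwise. Then $g_D>\gamma$.

The nodes are $X_k$ and $Y_k$ for $0\leq k\leq D$. Join $X_0$ and $Y_0$
by an edge with rate $e^{g_0/2}$ toward $X_0$ and $e^{-g_0/2}$ toward
$Y_0$. Let $\epsilon$ and $\eta$ be small positive numbers. Put
$w_k=\eta$ when $x_k=0$ and $w_k=1/\eta$ when $x_k=1$. Stage $k\geq1$ has
four edges.
\begin{itemize}
\item Node $Y_k$ is joined to $Y_{k-1}$ with both rates $\epsilon^k$, and
to $X_{k-1}$ with both rates $\epsilon^kw_k$.
\item If input $k$ acts on two edges, $X_k$ is joined to $X_{k-1}$ with
both rates $\epsilon^k$, and to $Y_{k-1}$ with both rates
$\epsilon^kw_k$.
\item If input $k$ is non-promiscuous, $X_k$ is joined to each of
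$X_{k-1}$ and $Y_{k-1}$. These two edges have rate $\epsilon^k$ toward
$X_k$ and rate $\epsilon^k\cosh g_k$ away from it.
\end{itemize}
All inputs are barrier inputs with the required numbers of edges.

\subsubsection{Cycle affinities}

The only edges with unequal rates are the edge $X_0Y_0$ and the two
stage-$k$ edges at $X_k$ for non-promiscuous $k$. If a simple cycle uses
both edges of such a pair, it enters $X_k$ on one and leaves on the
other, and their contributions cancel. Summing over the non-promiscuous
stages,
\begin{equation}
\Ac\leq g_0+\sum_k\ln\cosh g_k\leq g_0+\sum_k g_k<2g_0 .
\label{eq:cascadecycle}
\end{equation}
Thus $\Ac<2\Gamma$. For $n=0$ the sums are empty and $\Ac<\Gamma$.

\subsubsection{Steady state}

The ratio of the two rates on each edge is independent of $\epsilon$ and
$\eta$. Equations~\ref{eq:edgecycle} and \ref{eq:cascadecycle} therefore
bound all ratios of occupancies above and below, uniformly in these
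parameters. Normalize the occupancy of $Y_0$ to one, fix $\eta$, and let
$\epsilon\to0$. After the balance equation at a node of stage $k$ is
divided by $\epsilon^k$, the edges of stage $k+1$ contribute only
$O(\epsilon)$.

Every limit point of the steady state thus has
$\pi_{X_0}/\pi_{Y_0}=e^{g_0}$. Writing $P=\pi_{X_{k-1}}$ and
$Q=\pi_{Y_{k-1}}$, it also satisfies
\begin{equation}
\pi_{Y_k}=\frac{Q+w_kP}{1+w_k},\qquad
\pi_{X_k}=
\begin{cases}
\dfrac{P+w_kQ}{1+w_k} & \text{for two input edges},\\[3mm]
\dfrac{P+Q}{2\cosh g_k} & \text{for one input edge}.
\end{cases}
\label{eq:recursion}
\end{equation}
These equations determine the limit uniquely.

Now let $\eta\to0$, and put $\rho_k=\ln(\pi_{X_k}/\pi_{Y_k})$. We show by
induction that in this limit
\begin{equation}
\rho_k=(-1)^{x_1+\dots+x_k}\,g_k .
\end{equation}
A stage with two input edges copies $(P,Q)$ if $x_k=0$ and swaps it if
$x_k=1$. At a stage with one input edge, the induction hypothesis gives
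$P/Q=e^{\pm2g_k}$, so $\pi_{X_k}=\sqrt{PQ}$. Also $\pi_{Y_k}$ equals $Q$
if $x_k=0$ and $P$ if $x_k=1$. Hence
$\rho_k=(-1)^{x_k}\rho_{k-1}/2$, as required. With $O_+=\{X_D\}$ and
$O_-=\{Y_D\}$, the limiting margin is $g_D>\gamma$.

\subsubsection{Edge affinities}

The affinity of $X_0Y_0$ tends to zero. By Equation~\ref{eq:recursion},
$\pi_{Y_k}$ lies between $P$ and $Q$. So does $\pi_{X_k}$ at a stage with
two input edges, and so does $\pi_{X_k}\cosh g_k$ at a stage with one.
Each edge of stage $k$ therefore has limiting affinity at most
$|\ln(P/Q)|=g_{k-1}\leq g_0<\Gamma$ in magnitude.

There are finitely many patterns, and the limiting inequalities are
strict. Choosing $\eta$ small and then $\epsilon$ small gives a network
with positive rates, margin at least $\gamma$, and $\Ae<\Gamma$.

For the last assertion of the theorem, choose
$2^{n-1}\gamma<g_0<\Gamma$. Let the force input switch the log-ratio of
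the rates on $X_0Y_0$ between $g_0$ and $-g_0$, and build one stage for
each of the other $D-1$ inputs. Now $\rho_0$ carries the value of the
force input, and only $n-1$ stages halve the signal. The rest of the
proof is unchanged.

\subsection{Detecting exactly one input}

This task agrees with parity on patterns having at most two ones. Its
lower bound is therefore Equation~\ref{eq:sparse} with $r=2$. To complete
the proof of Theorem~\ref{thm:sparse}, put
\[
\Delta=2\gamma+1/D,\qquad \theta_a=a\Delta+\ln D .
\]
Take a path of nodes $1,\dots,D$ with all rates equal to one, and one
further node $R$. Join $R$ to node $1$ by an edge with both rates
$\epsilon$. For each $a$, add an input edge with rate $w_ae^{\theta_a}$
from $R$ to $a$ and rate $w_a$ from $a$ to $R$. Here $w_a=\epsilon^2$ for
$x_a=0$ and $w_a=1/\epsilon$ for $x_a=1$. Every simple cycle uses two
edges at $R$, so its affinity has magnitude $\theta_a$ or
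$|\theta_a-\theta_b|$. Thus $\Ac=\theta_D=2D\gamma+1+\ln D$.

With the normalization $\pi_R=1$, the balance equation at node $a$ is
\begin{equation}
\sum_{b:\,|b-a|=1}(\pi_b-\pi_a)+w_a(e^{\theta_a}-\pi_a)
+\epsilon\,\mathbf 1_{\{a=1\}}(1-\pi_a)=0 . \label{eq:path}
\end{equation}
Each $\pi_a$ is a weighted mean of its neighbors and of constants in
$[1,e^{\theta_D}]$, so all $\pi_a$ lie in this interval.

Let $\epsilon\to0$. If no input is on, the limiting occupancy is constant
along the path. Summing Equation~\ref{eq:path} over $a$ and dividing by
$\epsilon$ shows that the constant is one. Otherwise
$\pi_a\to e^{\theta_a}$ for each input that is on, and the first sum in
Equation~\ref{eq:path} tends to zero at every other node. The limiting
occupancy is then constant between each end of the path and the nearest
input that is on. If $a$ and $b$ are the first and last such inputs, we
obtain $\pi_1\to e^{\theta_a}$ and $\pi_D\to e^{\theta_b}$.

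Take $O_+=\{1\}$ and $O_-=\{D,R\}$, and use the output weights described
in the Methods to obtain
\[
\phi=\gamma+\frac1D+\ln\frac{\pi_1}{\pi_D+e^{\Delta}\pi_R}.
\]
If exactly one input is on, the limiting fraction is at least
$1/(1+1/D)>e^{-1/D}$, so $\phi>\gamma$. If none or at least two are on,
it is less than $e^{-\Delta}$, so $\phi<-\gamma$. These strict
inequalities persist for small $\epsilon>0$.

\section{Number of classes}

We prove Proposition~\ref{prop:classes}. Fix a reference input with rate
matrix $\mathbf W_0$. Any other rate matrix differs from $\mathbf W_0$
only through the $MD$ input edges. Hence $\mathbf W_0\bp(x)$ lies in the
span of the incidence vectors of those edges. The kernel of $\mathbf W_0$
is one-dimensional, so all steady states lie in one linear space of
dimension at most $MD+1$.

Choose one successful input for each class, and form the $K\times K$
matrix of the probabilities that these inputs give to the $K$ output
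sets. Its rank is at most $MD+1$. Its entries are nonnegative, its rows
sum to at most one, and its diagonal entries exceed $1/2$. It is
therefore strictly diagonally dominant and invertible, which gives
$K\leq MD+1$.

For the converse, join $D$ paths of $M$ edges at a common center. Let the
force $F_a$ act outward on every edge of path $a$. The graph is a tree,
so detailed balance holds for every input. Choose the energies so that
the center has weight one and the $m$th node of path $a$ has weight
$e^{mF_a-Cm^2}$. When all forces vanish, the center outweighs every other
node by a factor of at least $e^C$. When $F_a=2Cm$ and the other forces
vanish, the $m$th node of path $a$ does so. Taking $C$ large gives $MD+1$
classes with accuracy arbitrarily close to one.

\end{document}
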